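# Optimal asymptotic variance of Markov chains with limited irreversibility, optimal transport and lifted Monte Carlo methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the asymptotic variance of a Monte Carlo average can be lowered when detailed balance may be violated by a prescribed amount. The violation may be measured by the entropy production, by the largest ratio of a probability flux to its reverse, or by a general convex cost. For a square-integrable, possibly vector-valued observable we give a lower bound, valid for every target, in terms of an optimal transport problem. The bound is the exact infimum when the target has no atoms. It is asymptotically exact on finite sets as the largest probability tends to zero and the law of the observable converges in Wasserstein distance.

For a target without atoms, the least variance at entropy production $b$ is $\exp\{-(1+o(1))b/\tau\}$ as $b\to\infty$. Here $\tau$, assumed positive, is the total variation distance between the law of the centered observable and its mirror image. On a fixed finite set, for any bound on the flux ratio, every ergodic reversible chain has lifts that are nearly optimal for all observables at once. This extends the minimax theorem of Frigessi, Hwang and Younes to every degree of irreversibility, provided auxiliary variables are allowed. The chains we construct establish sharpness and are not practical algorithms.

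*Key words and phrases.* Asymptotic variance, detailed balance, entropy production, lifted Markov chains, optimal transport, Gibbs sampler.

## 1. Introduction

A dynamic Monte Carlo method estimates $\langle f\rangle=\int f\,d\pi$ by averaging $f$ along a Markov chain whose kernel $P$ leaves $\pi$ invariant. Let $(S,\pi)$ be a standard Borel probability space, and let $f:S\to\mathbb R^m$ be square-integrable with $\langle f\rangle=0$. The precision of the estimate is measured by
$$v(f,P)=\limsup_{n\to\infty}\frac1n\,E\Big|\sum_{k=0}^{n-1}f(X_k)\Big|^2,$$
computed for the stationary chain. We ask how small this quantity can be.

Frigessi, Hwang and Younes (1992) answered the question for reversible chains on a finite set, in the worst case over $f$ of norm 1. The optimum is $1-2\pi_{\min}$, where $\pi_{\min}$ is the smallest probability. They also treated the indicator of a state, and noted that their method does not apply to every prescribed $f$. Jiao, Flouris and Yang (2026) pose the problem for a prescribed $f$ again and study it for model probabilities.

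Giving up reversibility helps. Adding an antisymmetric part to a reversible chain never increases the variance [Sun, Gomez and Schmidhuber (2010), Chen and Hwang (2013)]. Lifting a chain to a larger space can remove diffusive behavior [Chen, Lovász and Pak (1999), Diaconis, Holmes and Neal (2000)]. With no restriction on the matrix, the average-case and worst-case optima on a finite set were found by Chen, Chen, Hwang and Pai (2012) and by Huang, Liao, Chen and Hwang (2018). These optima can be extreme: for uniform $\pi$, a deterministic cycle has zero variance for every $f$. Our subject is the whole range between the reversible and the unrestricted problem.

Let $Q(ds,dt)=\pi(ds)P(s,dt)$ be the *flux* of $P$, and let $Q^*$ be its image under $(s,t)\mapsto(t,s)$. Write
$$M=\tfrac12(Q+Q^*),\qquad Q=(1+a)M.$$
The *asymmetry* $a$ satisfies $a(t,s)=-a(s,t)$ and $|a|\le1$. A *cost* is a lower semicontinuous convex function $c:[0,1]\to[0,\infty]$ with $c(0)=0$. It defines a measure of irreversibility,
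$$I_c(P)=\int c(|a|)\,dM.$$
There are three main examples.

- **(E)** If $c(\alpha)=\alpha\log\frac{1+\alpha}{1-\alpha}$, then $I_c$ is the relative entropy of $Q$ with respect to $Q^*$, that is, the *entropy production* per step.
- **(T)** If $c(\alpha)=\alpha$, then $I_c$ is the total variation distance between $Q$ and $Q^*$.
- **(B)** If $c=0$ on $[0,\eta]$ and $c=\infty$ elsewhere, then $I_c<\infty$ means $|a|\le\eta$. Equivalently, no flux exceeds its reverse by a factor greater than $(1+\eta)/(1-\eta)$.

For $b\ge0$ we want to compute
$$V(f,b)=\inf\{v(f,P):\ \pi P=\pi,\ I_c(P)\le b\}.$$
Our first main theorem does this for every cost and every $f$ when $\pi$ has no atoms, and asymptotically on large finite sets. The answer depends only on the law of $f$, and measures how far that law is from being symmetric. Our second main result gives, on a fixed finite set, the best lifts of a reversible chain under constraint (B) in terms of its spectrum.

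The closest earlier results are inequalities. Harvey, Lahiri and Ganguli (2023) bound the variance of an occupation time in continuous time from below, using the entropy production and the number of transitions. Dechant, Garnier-Brun and Sasa (2023) bound the correlation times of diffusions in terms of entropy production; for jump processes see arXiv:2612.44216. Huang and Mao (2020) give variational formulas for the variance of a given nonreversible chain. Our lower bound, Lemma 1, belongs to this family. It rests on the forward–backward martingale identity, whose use for reversible chains can be seen in Brown, Rosenthal and Zhou (2026). The main work of this paper is the converse construction, Lemma 2. To our knowledge, the exact optimum for a general observable and a prescribed amount of irreversibility has not been determined before.

Section 2 contains the formula for $V$ and its consequences for the three costs above. Section 3 treats lifts of a given chain, the worst-case problem and single-site samplers for Markov random fields.

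## 2. Main results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\pi$ for the norm and inner product of $L^2(\pi)$, and $W_2$ for the quadratic Wasserstein distance.

The definition of $I_c$ makes sense for any probability measure $Q$ on $S\times S$. By Jensen's inequality, $I_c$ is convex in $Q$, also for countable mixtures. For the same reason it does not increase when one Markov kernel is applied independently to both coordinates. Note also that every cost is nondecreasing.

For $\beta>0$, $z\in\mathbb R^m$ and a law $\nu$ on $\mathbb R^m$, set
$$H_\beta(z)=\inf_{0\le\alpha\le1}\Big\{\frac{1-\alpha^2}{4}|z|^2+\beta c(\alpha)\Big\},\qquad T_\beta(\nu)=\inf E\,H_\beta(U+U').$$
The last infimum is over all couplings of two variables with law $\nu$. Thus $T_\beta(\nu)$ is the cost of transporting $\nu$ to its mirror image. For a centered law $\mu$ with finite second moment, define
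$$\Psi(\mu,b)=\sup_{\beta>0,\ \psi\in L^2(\mu;\mathbb R^m)}\Big\{T_\beta(\psi_*\mu)-\beta b-\int|y-\psi(y)|^2\,\mu(dy)\Big\},\tag{1}$$
where $\psi_*\mu$ is the image of $\mu$ under $\psi$.

**Theorem 1.** *Fix a cost $c$ and $b\ge0$, and let $\mu$ be the law of $f$.*

(a) *For every $\pi$, we have $V(f,b)\ge\Psi(\mu,b)$.*

(b) *If $\pi$ has no atoms, then $V(f,b)=\Psi(\mu,b)$. The infimum is approached by uniformly ergodic chains, each satisfying $P(s,\cdot)\ge\delta\pi$ for some $\delta>0$.*

(c) *Let $(S_n,\pi_n)$ be spaces, possibly finite, whose largest atoms tend to zero. Let $f_n$ be centered observables on them whose laws converge to $\mu$ in $W_2$. Then $V(f_n,b)\to\Psi(\mu,b)$.*

The proof uses two lemmas and a proposition.

**Lemma 1.** *For every $P$ with $\pi P=\pi$ and every $\varphi\in L^2(\pi;\mathbb R^m)$,*
$$v(f,P)\ge\int\frac{1-a^2}{4}\,|\varphi(s)+\varphi(t)|^2\,dM-\|f-\varphi\|^2.\tag{2}$$

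**Proof.** For $0<\rho<1$ let $g=\sum_{k\ge0}\rho^kP^kf$. Then $g$ is centered and $g-\rho Pg=f$. Put
$$v_\rho=\|g\|^2-\rho^2\|Pg\|^2=2\langle f,g\rangle_\pi-\|f\|^2.$$
This is the asymptotic variance of $f$ for the flux $Q_\rho=\rho Q+(1-\rho)\pi\otimes\pi$. Expanding in covariances gives
$$v_\rho=(1-\rho)^2\sum_{n\ge1}\rho^{n-1}E\Big|\sum_{k<n}f(X_k)\Big|^2,\qquad\text{so}\qquad\limsup_{\rho\uparrow1}v_\rho\le v(f,P).\tag{3}$$

Consider
$$U(s,t)=\varphi(s)+g(t)-g(s)=(\varphi-f)(s)+\big[g(t)-\rho Pg(s)\big].$$
Under $Q_\rho$ the bracket has conditional mean zero given $s$, and second moment $v_\rho$. Therefore
$$\|f-\varphi\|^2+v_\rho\ge\rho\int|U|^2dQ=\rho\int\Big[\frac{1+a}2|U(s,t)|^2+\frac{1-a}2|U(t,s)|^2\Big]dM.$$
Now use $p|u|^2+(1-p)|u'|^2\ge p(1-p)|u+u'|^2$ and $U(s,t)+U(t,s)=\varphi(s)+\varphi(t)$, and let $\rho\uparrow1$. □

For the converse, we first take $S$ finite, with $N\ge2$ points and $\pi>0$, and we allow auxiliary variables. A *lifted chain* is a stationary Markov chain $\hat P$ on another space, together with a map $\ell$ from that space to $S$ such that $\ell(X_0)$ has law $\pi$. Its *projection* is the symmetrized law of $(\ell(X_0),\ell(X_1))$. We write $v(f,\hat P)$ for $v(f\circ\ell,\hat P)$. Irreversibility is always measured on the larger space. A countable chain is called *ergodic* if it is irreducible, aperiodic and positive recurrent.

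A *design* is a probability measure $\gamma$ on triples $(s,t,\alpha)\in S\times S\times[0,1]$ that is invariant under the exchange of $s$ and $t$, and under which $s$ has law $\pi$. It specifies how often each move is made and with how much asymmetry. Define a self-adjoint operator $K$ on $L^2(\pi)$ by
$$K\varphi(s)=\tfrac12E_\gamma\big[(1+\alpha^2)\varphi(s)-(1-\alpha^2)\varphi(t)\ \big|\ s\big].$$
Its quadratic form is
$$\langle\varphi,K\varphi\rangle_\pi=\tfrac14\int\big[|\varphi(s)-\varphi(t)|^2+\alpha^2|\varphi(s)+\varphi(t)|^2\big]d\gamma.\tag{4}$$
Put $B_\gamma(\varphi)=\frac14\int(1-\alpha^2)|\varphi(s)+\varphi(t)|^2d\gamma$. The lower bound that (2) associates with $\gamma$ is
$$w(f,\gamma)=\sup_\varphi\{B_\gamma(\varphi)-\|f-\varphi\|^2\}=\sup_\varphi\{2\langle f,\varphi\rangle_\pi-\langle\varphi,K\varphi\rangle_\pi\}-\|f\|^2.\tag{5}$$
When $K$ is invertible this equals $\langle f,K^{-1}f\rangle_\pi-\|f\|^2$.

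**Lemma 2.** *Let $\gamma$ be a design with finite support, and let $M$ be its $(s,t)$-marginal. Suppose that the pairs occurring with $\alpha>0$ form a connected, nonbipartite graph on $S$, loops allowed. For every $\delta>0$ there is a countable ergodic lifted chain $\hat P$ such that $(\ell(X_0),\ell(X_1))$ has law $M$,*
$$I_c(\hat P)\le\int c(\alpha)\,d\gamma\quad\text{for every cost }c,$$
*and $v(f,\hat P)\le w(f,\gamma)+\delta\|f\|^2$ for every centered $f$.*

**Proof.** By (4), $K$ is invertible. Lower the positive values of $\alpha$ slightly, treating $(s,t)$ and $(t,s)$ alike and keeping distinct triples distinct. This does not increase the cost, and it changes $K^{-1}$ as little as we wish. We may therefore assume that
$$\alpha\,\gamma(e)=n_e/n$$
for every $e=(s,t,\alpha)$ in the support, with integers $n_e$ and $n$.

Let $F:S\to\mathbb R^{N-1}$ have as components an orthonormal basis of the centered functions. Our states are pairs $u=(s,x)$, with a *label* $\ell(u)=s$ and a *position* $x\in\mathbb R^{N-1}$. The *type* of a pair $((s,x),(t,x'))$ is $(s,t,x-x')$. The *defect* of a signed measure $q$ on pairs of states is
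$$\Delta q(s,x)=\sum_{t,x'}q\big((s,x),(t,x')\big)\,\big(x-x'-F(s)\big).$$
We shall construct a flux with zero defect. The position will then solve the Poisson equation for $F$.

*Step 1: a closed circuit.* Fix $0<\varepsilon\le\frac12$. Put $\varphi=(1-\varepsilon)^{-1}K^{-1}F$ and
$$z_e=\tfrac12\big[(1+\alpha)\varphi(s)-(1-\alpha)\varphi(t)\big].$$
For a position $x$, let $u=(s,x)$ and $u'=(t,x-z_e)$, and define
$$r_{e,x}=\frac{1+\alpha}2\,\delta_{(u,u')}+\frac{1-\alpha}2\,\delta_{(u',u)}.$$
Its irreversibility is at most $c(\alpha)$, and its two marginals differ by $\alpha(\delta_u-\delta_{u'})$.

Form the directed multigraph on $S$ with $n_e$ copies of each $e$, directed from $s$ to $t$. It is connected, and by symmetry each in-degree equals the corresponding out-degree. Let $e_1,\dots,e_L$ be an Euler circuit, with asymmetries $\alpha_1,\dots,\alpha_L$. Set $x_1=0$ and $x_{j+1}=x_j-z_{e_j}$. Then $x_{L+1}=0$, because
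$$\frac1n\sum_en_ez_e=\int\alpha^2\varphi(s)\,d\gamma=\langle K\varphi\rangle=0.$$
Consequently
$$q_1=\sum_{j=1}^L\frac1{n\alpha_j}\,r_{e_j,x_j}+\sum_{e:\ \alpha=0}\gamma(e)\,r_{e,0}$$
has equal marginals.

Each $e$ has total weight $\gamma(e)$ in this sum. By the symmetry of $\gamma$, it follows that $q_1$ is a probability measure under which the pair of labels has law $M$. Moreover,
$$E_{q_1}[x-x'\mid s]=\tfrac12E_\gamma\big[(1+\alpha)z_{(s,t,\alpha)}-(1-\alpha)z_{(t,s,\alpha)}\mid s\big]=K\varphi(s),\tag{6}$$
and, for $\xi\in\mathbb R^{N-1}$,
$$E_{q_1}\big(\xi\cdot(x-x')\big)^2=\int(\xi\cdot z_e)^2d\gamma=\langle\xi\cdot\varphi,K(\xi\cdot\varphi)\rangle_\pi.\tag{7}$$

*Step 2: symmetric correctors.* Call $s$ and $t$ adjacent if $M(s,t)>0$. A *corrector* is a finitely supported symmetric signed measure on pairs of states with adjacent labels. Let $\mathcal V_s$ be the linear space of vectors $\xi$ such that some corrector has defect $\xi$ at $(s,0)$ and zero elsewhere. By translation, such a defect can be placed at any $(s,x)$.

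Let $s,t$ be adjacent and let $\xi\in\mathcal V_t$. Take $u=(s,0)$ and $u'=(t,F(t)+\xi)$. The corrector $\delta_{(u,u')}+\delta_{(u',u)}$ has defect
$$-(F(s)+F(t)+\xi)\,\delta_u+\xi\,\delta_{u'}.$$
The second term can be cancelled, so $F(s)+F(t)+\xi\in\mathcal V_s$. Taking first $\xi=0$ and then a general $\xi$, we obtain $F(s)+F(t)\in\mathcal V_s$ and $\mathcal V_t\subset\mathcal V_s$.

By connectedness all these spaces coincide. An alternating sum along a closed walk of odd length from $s$ shows that they contain $2F(s)$. The vectors $F(s)$ span $\mathbb R^{N-1}$, so $\mathcal V_s=\mathbb R^{N-1}$.

For each $s$ and $i$, fix a corrector $d_{s,i}$ whose defect is the $i$th unit vector at $(s,0)$ and zero elsewhere. These correctors do not depend on $\varepsilon$.

*Step 3: removing the defect.* Let $Z$ be the finite set consisting of $0$, the vectors $z_e$, all positions and differences of positions occurring in the $d_{s,i}$, and the negatives of these. Its elements have norm at most some $R$ independent of $\varepsilon$. Let $\Lambda$ be the additive group generated by $Z$. Define
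$$q_2=\sum_{s,t}\sum_{z\in Z}\frac{M(s,t)}{2|Z|}\big[\delta_{((s,0),(t,z))}+\delta_{((t,z),(s,0))}\big].$$
This symmetric probability measure gives mass $M(s,t)/|Z|$ to each type $(s,t,z)$ with $z\in Z$.

Put $q_0=(1-\varepsilon)q_1+\varepsilon q_2$. By (6) and the symmetry of $Z$,
$$\sum_x\Delta q_0(s,x)=\pi(s)\big[(1-\varepsilon)K\varphi(s)-F(s)\big]=0.\tag{8}$$
Let $\theta_x$ denote translation of both positions by $x$, and put
$$q_3=-\sum_{s,i,x}\big(\Delta q_0(s,x)\big)_i\ \theta_xd_{s,i}.$$
Then $q_0+q_3$ has zero defect and equal marginals, and all its positions lie in $\Lambda$. By (8), *$q_3$ gives total mass zero to every type*.

*Step 4: restoring positivity.* The group $\Lambda$ is isomorphic to some $\mathbb Z^k$. Let $p$ be the probability on $\Lambda$ proportional to $\exp(-h|y|_1)$, where $|y|_1$ is the $\ell^1$ norm in $\mathbb Z^k$. For a finitely supported measure $q$, write $\bar q=\sum_yp(y)\theta_yq$.

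For fixed $x_0$, the ratio $p(x-x_0)/p(x)$ tends to 1 uniformly in $x$ as $h\downarrow0$. Hence, for adjacent $s,t$ and $z\in Z$,
$$\frac{(\varepsilon\bar q_2+\bar q_3)\big((s,x),(t,x-z)\big)}{p(x)}\longrightarrow\frac{\varepsilon M(s,t)}{|Z|}>0$$
uniformly in $x$. No other types occur in $q_2$ or $q_3$. For small $h$, therefore, $\varepsilon\bar q_2+\bar q_3$ is a nonnegative symmetric measure that is positive on all these pairs.

It follows that
$$q=(1-\varepsilon)\bar q_1+(\varepsilon\bar q_2+\bar q_3)$$
is a probability measure with equal marginals and zero defect. It is the flux of a chain $\hat P$ on $S\times\Lambda$, under which the pair of labels has law $M$. The moves just shown to be positive make $\hat P$ irreducible and aperiodic. The bound on $I_c(\hat P)$ follows from convexity.

*Step 5: the variance.* Let $f=\xi\cdot F$, so that $\|f\|=|\xi|$, and let $g(s,x)=\xi\cdot x$. The function $g$ is square-integrable, since $p$ has exponential tails. Zero defect means that $g-\hat Pg=f$. Thus the variables $f(X_k)+g(X_{k+1})-g(X_k)$ are stationary martingale differences, and
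$$v(f,\hat P)=E_q\big(\xi\cdot(x-x')\big)^2-\|f\|^2.$$
The expectation depends only on the masses of the types, to which $q_3$ contributes nothing. By (7),
$$v(f,\hat P)\le\frac{\langle f,K^{-1}f\rangle_\pi}{1-\varepsilon}+\varepsilon R^2\|f\|^2-\|f\|^2.$$
Take $\varepsilon$ small. For vector-valued $f$, sum over the components. □

**Proposition 1.** *Let $S$ be finite, and let $\mathcal M$ be a closed convex set of symmetric couplings of $\pi$ with itself. Suppose that the support of some $M_0\in\mathcal M$ is a connected nonbipartite graph. Then the infimum of $v(f,\hat P)$ over lifted chains with projection in $\mathcal M$ and $I_c(\hat P)\le b$ is*
$$\sup_{\beta>0,\ \varphi}\Big\{\min_{M\in\mathcal M}\int H_\beta(\varphi(s)+\varphi(t))\,dM-\beta b-\|f-\varphi\|^2\Big\}.\tag{9}$$
*It is approached by countable ergodic chains.*

**Proof.** For the lower bound, apply (2) to $\varphi\circ\ell$ and add the nonpositive number $\beta(I_c(\hat P)-b)$ to the right side.

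For the upper bound, let $\mathcal D_b$ be the set of designs with pair marginal in $\mathcal M$ and $\int c\,d\gamma\le b$. It is nonempty, convex and weakly compact. The function $B_\gamma(\varphi)-\|f-\varphi\|^2$ is continuous, affine in $\gamma$ and, by (4) and (5), concave in $\varphi$. The minimax theorem [Sion (1958)] gives
$$\min_{\gamma\in\mathcal D_b}w(f,\gamma)=\sup_\varphi\{t_\varphi(b)-\|f-\varphi\|^2\},\qquad t_\varphi(b)=\min_{\gamma\in\mathcal D_b}B_\gamma(\varphi).$$
On $[0,\infty)$ the function $t_\varphi$ is finite, convex, nonincreasing and, by compactness, lower semicontinuous. Therefore
$$t_\varphi(b)=\sup_{\beta>0}\Big\{\inf_{b'\ge0}[t_\varphi(b')+\beta b']-\beta b\Big\}.$$
Optimizing over $\alpha$ separately for each pair shows that the inner infimum is the minimum over $M$ in (9). Hence some $\gamma\in\mathcal D_b$ has $w(f,\gamma)$ equal to (9).

Let $\alpha_0=\int\alpha\,d\gamma$, so that $c(\alpha_0)\le b$. The design $\gamma_0=M_0\otimes\delta_{\alpha_0}$ belongs to $\mathcal D_b$. We have $w(f,\gamma_0)<\infty$, because $M_0$ is connected and $f$ is centered. Since $w$ is convex in the design, replacing $\gamma$ by $(1-\delta)\gamma+\delta\gamma_0$ increases $w$ arbitrarily little when $\delta$ is small.

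If $\alpha_0=0$, the new design is the flux of an ergodic reversible matrix $P$ on $S$. Then $K=(I-P)/2$, and (5) gives $w=2\langle f,(I-P)^{-1}f\rangle_\pi-\|f\|^2=v(f,P)$.

If $\alpha_0>0$, then $K$ is invertible. Rounding $\alpha$ down to a fine grid changes $w$ arbitrarily little and does not increase the cost. Lemma 2 now applies. □

**Proof of Theorem 1.** Part (a) follows from (2) with $\varphi=\psi\circ f$, as in the preceding proof.

We turn to (c). The function $H_\beta(z)$ is a $\frac14$-Lipschitz function of $|z|^2$. Gluing couplings gives
$$|T_\beta(\nu)-T_\beta(\nu')|\le W_2(\nu,\nu')\Big[\Big(\int|y|^2d\nu\Big)^{1/2}+\Big(\int|y|^2d\nu'\Big)^{1/2}\Big].$$
So (1) may be restricted to bounded Lipschitz $\psi$. For these, the expression in braces is $W_2$-continuous in $\mu$. Together with (a), this gives $\liminf V(f_n,b)\ge\Psi(\mu,b)$.

For the upper bound we may assume $\mu\ne\delta_0$, since otherwise independent sampling suffices. Fix a small $\varepsilon>0$. Partition $\mathbb R^m$ into sets $C_1,\dots,C_N$ of positive $\mu$-measure and with $\mu$-null boundaries, so that their conditional means $\bar f(i)$ satisfy
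$$d^2:=\sum_i\int_{C_i}|y-\bar f(i)|^2d\mu\le\varepsilon.$$
Apply Proposition 1 to $\bar f$ on $\{1,\dots,N\}$, with weights $\mu(C_i)$ and all symmetric couplings. A function $\varphi$ on this set defines a step function $\psi$ with
$$\int|y-\psi|^2d\mu=d^2+\|\bar f-\varphi\|^2,$$
and the minimum in (9) is $T_\beta(\psi_*\mu)$. So (9) is at most $\Psi(\mu,b)+\varepsilon$.

Take a nearly optimal countable chain, with stationary law $\hat\pi$, and mix it with a little independent sampling. By (3), we obtain a flux $q$ and a number $\delta>0$ such that
$$q\ge\delta\,\hat\pi\otimes\hat\pi,\qquad I_c(q)\le b,\qquad v(\bar f,q)\le\Psi(\mu,b)+2\varepsilon.$$

We now copy this chain into $S_n$. Split the sets $f_n^{-1}(C_i)$ into finitely many pieces of mass at most $\varepsilon_n$, where $\varepsilon_n\to0$. To each piece of $f_n^{-1}(C_i)$ assign, independently, a state drawn from $\hat\pi(\cdot\mid\ell=i)$. This defines a random map $U_n$ on $S_n$. For every state $u$,
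$$\pi_n(U_n=u)\to\hat\pi(u),\qquad\int_{\{U_n=u\}}f_n\,d\pi_n\to\hat\pi(u)\bar f(\ell(u))$$
in probability. Indeed, the means converge, and the variances are at most $\varepsilon_n$ and $\varepsilon_n\|f_n\|^2$.

Choose realizations for which these limits hold for all $u$. The law $\hat\pi_n$ of $U_n$ then converges to $\hat\pi$ in total variation. Since the $|f_n|^2$ are uniformly integrable, we also have
$$\big\|E[f_n\mid U_n]-\bar f(\ell(U_n))\big\|\to0.\tag{10}$$

Take a kernel that carries $\hat\pi$ to $\hat\pi_n$ and changes the state with probability tending to zero. Applying it to both coordinates of $q$ gives fluxes $q_n$ that converge to $q$ in total variation. Next replace each coordinate $u$ by a point drawn from $\pi_n(\cdot\mid U_n=u)$. The result is the flux of a kernel $P_n$ with invariant law $\pi_n$, with $I_c(P_n)\le b$ and $P_n(s,\cdot)\ge\delta\pi_n$.

Under $P_n$ the sequence $U_n(X_k)$ is a Markov chain with flux $q_n$. Its finite-dimensional laws converge in total variation to those of the chain with flux $q$. Given this sequence, the $X_k$ are independent. By (10), the covariance of $f_n$ at each lag $k\ge1$ converges to that of $\bar f$ under $q$. These covariances are bounded by $(1-\delta)^k\|f_n\|^2$, and $\|f_n\|^2\to\|\bar f\|^2+d^2$. Hence
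$$v(f_n,P_n)\to v(\bar f,q)+d^2\le\Psi(\mu,b)+3\varepsilon.$$
This proves (c). Part (b) is the case of a constant sequence. □

**Remark 1.** Some assumption is needed for equality. On a two-point set every stationary chain is reversible, so $V$ does not depend on $b$ there. On a fixed finite set, Proposition 1 restores equality by allowing auxiliary variables.

**Remark 2.** The chain of Lemma 2 keeps a noisy record of the accumulated estimation error in its position $x$, and a weak restoring effect keeps this record from drifting. The construction uses the centered observable, hence $\langle f\rangle$, and we make no claim about its mixing time. Its role is to show that the lower bound cannot be improved.

**Remark 3.** At the reversible end, which is (B) with $\eta=0$, formula (1) gives a known metric. Let $\mu^-$ be the law of $-f$, and let
$$\zeta_2=\sup\Big\{\int u\,d(\mu-\mu^-):\ \nabla u\text{ is 1-Lipschitz}\Big\}$$
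be Zolotarev's distance. Bołbotowski and Bouchitté (2024, Theorem 1.3) prove that $\zeta_2+\|f\|^2$ is the least second moment of a variable $Z$ that dominates both $\mu$ and $\mu^-$ in convex order.

For a uniformly ergodic reversible chain with $g-Pg=f$, the variable $Z=g(X_0)-g(X_1)$ qualifies, and $v=E|Z|^2-\|f\|^2$. So $\Psi\ge\zeta_2$ by Theorem 1(b).

Conversely, take an optimal $Z$. By Strassen (1965) and gluing, there are $Y,Y'$ with law $\mu$ such that $E[Z\mid Y]=Y$ and $E[Z\mid Y']=-Y'$. Then
$$2E\,Y\cdot\psi(Y)=E\,Z\cdot(\psi(Y)-\psi(Y'))\le E|Z|^2+\tfrac14E|\psi(Y)-\psi(Y')|^2.$$
Using this coupling in (1) gives $\Psi\le\zeta_2$. Thus $\Psi=\zeta_2$.

Far from reversibility, two other distances govern the optimum. Let
$$W=W_2(\mu,\mu^-),\qquad\tau=\sup_A|\mu(A)-\mu^-(A)|.$$

**Theorem 2.** *Suppose that $\pi$ has no atoms.*

(a) *Under constraint* (B), *with $0<\eta\le1$,*
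$$\frac{1-\eta^2}{4}\,W^2\le V\le\frac{1-\eta^2}{4\eta^2}\,W^2.$$

(b) *For the total variation cost* (T), *$V(f,b)=0$ if and only if $b\ge\tau$.*

(c) *For the entropy production* (E), *$V(f,b)=0$ for all $b$ if $\tau=0$. If $\tau>0$, then*
$$0<V(f,b)\le\frac{\|f\|^2}{\sinh^2(b/2\tau)}\quad(b>0),\qquad\lim_{b\to\infty}\frac1b\log V(f,b)=-\frac1\tau.$$

**Proof.** Let $Y,Y'$ have law $\mu$, and let $A\in[0,1]$ be a random variable with $Ec(A)\le b$. We claim that
$$\Psi(\mu,b)\le\tfrac14E\big[(A^{-2}-1)|Y+Y'|^2\big],\tag{11}$$
where the integrand is zero if $Y+Y'=0$.

Given $\psi$, put $J=\frac12|\psi(Y)-Y+\psi(Y')-Y'|$. Then $EJ^2\le\int|y-\psi|^2d\mu$. So the expression in (1) is at most
$$E\big[(1-A^2)(\tfrac12|Y+Y'|+J)^2-J^2\big].$$
Maximizing over $J$ pointwise proves (11).

For (a), take $A=\eta$ and an optimal Wasserstein coupling. For (b) and (c), take a coupling under which $Y+Y'\ne0$ has probability $\tau$. Let $A=\alpha$ on this event and $A=0$ elsewhere. The choices $\alpha=1$ in (b) and $\alpha=\tanh(b/2\tau)$ in (c) give the upper bounds. The case $\tau=0$ is immediate.

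For the lower bounds, take $\varphi=f$ in (2):
$$v(f,P)\ge\tfrac14\int(1-a^2)|f(s)+f(t)|^2dM.\tag{12}$$
This completes (a).

Let $\tau_r$ be the infimum, over couplings, of the probability that $|Y+Y'|>r$. Then $\tau_r\uparrow\tau$ as $r\downarrow0$. Otherwise a weak limit of couplings would have $Y\ne-Y'$ with probability less than $\tau$, which is impossible. The set $\{|f(s)+f(t)|>r\}$ has $M$-measure $m_r\ge\tau_r$.

For (T), we use $1-a^2\ge1-|a|$ in (12) and obtain $v\ge r^2(\tau_r-b)/4$. This is positive for small $r$ when $b<\tau$.

For (E), we have
$$c(\alpha)=\sum_{k\ge1}\frac{2\alpha^{2k}}{2k-1}\ge-\log(1-\alpha^2).\tag{13}$$
For $r$ with $\tau_r>0$, (12) and Jensen's inequality give
$$v\ge\tfrac14r^2m_re^{-b/m_r}\ge\tfrac14r^2\tau_re^{-b/\tau_r}.$$
This proves positivity. For the limit, let $b\to\infty$ and then $r\downarrow0$. □

**Remark 4.** The lower bounds in this proof hold for every $\pi$. In particular, a chain with finite entropy production can have zero asymptotic variance only for observables with a symmetric law.

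## 3. Lifted chains and Markov random field simulation

Let $S$ again be finite. Let $P$ be reversible with respect to $\pi$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $e_1=\mathbf 1,e_2,\dots,e_N$. A *lift of $P$* is a lifted chain whose projection is the flux of $P$.

In the asymptotic variance of $P$ itself, the $k$th eigenvector has weight $(1+\lambda_k)/(1-\lambda_k)$. For $0<\eta\le1$, put
$$\chi_\eta(\lambda)=\frac{(1-\eta^2)(1+\lambda)}{1-\lambda+\eta^2(1+\lambda)}.$$

**Theorem 3.** (a) *Every lift $\hat P$ of $P$ with $|a|\le\eta$ satisfies, for all real centered $f$,*
$$v(f,\hat P)\ge\sum_{k=2}^N\chi_\eta(\lambda_k)\langle f,e_k\rangle_\pi^2.\tag{14}$$

(b) *Suppose that $P$ is irreducible and aperiodic. For every $\delta>0$ there is a countable ergodic lift with $|a|\le\eta$ whose variance is within $\delta\|f\|^2$ of this bound for all $f$ simultaneously.*

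**Proof.** Let $\gamma$ be the design with $\alpha=\eta$ whose pair marginal is the flux of $P$. Then
$$K=\tfrac12\big[(I-P)+\eta^2(I+P)\big],$$
so $w(f,\gamma)$ is the right side of (14). Part (a) follows from Lemma 1. Part (b) is Lemma 2 with the cost (B). □

**Corollary 1.** *Let $0<\eta\le1$. Over all lifted chains for $\pi$ with $|a|\le\eta$, the infimum of the worst-case variance is*
$$\inf_{\hat P}\ \sup_{\langle f\rangle=0,\ \|f\|=1}v(f,\hat P)=\frac{(1-\eta^2)(1-2\pi_{\min})}{1+\eta^2(1-2\pi_{\min})},$$
*where $f$ ranges over real functions on $S$.*

**Proof.** Every lifted chain is a lift of some reversible $P$, and $\chi_\eta$ is nondecreasing. Theorem 1 of Frigessi, Hwang and Younes (1992) states that the least value of $\lambda_2$ over $\pi$-reversible matrices is $-\pi_{\min}/(1-\pi_{\min})$. Substituting this in (14) gives the lower bound. For the upper bound, mix a minimizing matrix with a little independent sampling and apply Theorem 3(b). □

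**Remark 5.** As $\eta\downarrow0$ we recover the reversible optimum $1-2\pi_{\min}$.

On a two-point set the centered functions form a line, and (9) with all symmetric couplings coincides with (1). So Corollary 1 evaluates $\Psi$ for indicators. If $\pi$ has no atoms, the least variance for estimating a probability $p$ under constraint (B) is
$$p(1-p)\,\frac{(1-\eta^2)|1-2p|}{1+\eta^2|1-2p|}.$$
In terms of the flux ratio $R=(1+\eta)/(1-\eta)$, the last fraction tends to $2R/(1+R^2)$ as $p\to0$. For a rare event, a tenfold gain over independent sampling thus requires $R$ to be about 20.

Now let $S=S_0^D$ be the configuration space of a positive Markov random field on a finite lattice $D$. A *single-site sampler* is a lifted chain that changes at most one site at each step. The possible projections of such chains lie in the closed convex set of symmetric couplings supported on single-site moves. This set contains the flux of the random-scan Gibbs sampler, which is connected and has loops. So (9) gives the optimal variance of single-site samplers for every observable, cost and budget. When a single move rarely changes a binary observable, the answer is nearly explicit.

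**Corollary 2.** *Let $0<\eta<1$ and $b=\eta\log\frac{1+\eta}{1-\eta}$.*

(a) *The random-scan Gibbs sampler has a countable ergodic lift with entropy production at most $b$ such that $v(f,\hat P)\le(\eta^{-2}-1)\|f\|^2$ for every centered $f$.*

(b) *Let $f$ be centered and take the values $\pm1$. Let $\kappa$ be the probability of the set of configurations at which some single-site change alters $f$. Every single-site sampler with entropy production at most $b$ satisfies*
$$v(f,\hat P)\ge\frac1{\eta^2+\kappa}-1.$$

**Proof.** For (a), use Theorem 3(b). We have $\chi_\eta(\lambda_2)<\chi_\eta(1)=\eta^{-2}-1$, and $|a|\le\eta$ implies that the entropy production is at most $b$.

For (b), the series in (13) shows that $c$ is a convex increasing function of $\alpha^2$. Hence $\int a^2dM\le\eta^2$. The value of $f$ changes in one step with probability at most $\kappa$. Taking $\varphi=hf$ in (2) gives
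$$v\ge h^2(1-\kappa-\eta^2)-(1-h)^2.$$
Choose $h=1/(\eta^2+\kappa)$. □

**Remark 6.** Part (b) is a discrete-time counterpart of the inequality of Harvey, Lahiri and Ganguli (2023), and part (a) shows that it is sharp as $\kappa\to0$. An example is the sign of the magnetization in a zero-field Ising model with an odd number of sites. There $\kappa$ is the probability that the magnetization is $\pm1$.

**Remark 7.** Frigessi, Hwang and Younes (1992) show that their modified Gibbs sampler is smaller than the Gibbs sampler as an operator on $L^2(\pi)$. The right side of (14) equals $\langle f,K^{-1}f\rangle_\pi-\|f\|^2$, which does not increase when $P$ decreases in this order. Their sampler therefore remains at least as good as the Gibbs sampler after optimal lifting, for every $\eta$ and every observable.
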